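# A Short Proof of the Gao–Wasilkowski Theorem on Detecting Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the recovery of the regularity degree $\deg(f)=\max\{k\le r: f\in C^k\}$ from $n+1$ equally spaced values of $f$, where $f$ is drawn from a mixture of the $k$-fold Wiener measures, $0\le k\le r$. Gao and Wasilkowski showed that a forward difference test errs with super exponentially small probability. We give a short, self-contained proof in which one conditioning argument replaces their spline, eigenvalue and volume estimates. For the same algorithm and thresholds, and all $n\ge n_0(r)$, we obtain their bound with its $o(1)$ term equal to zero. With simpler thresholds, the same argument gives the bound $(r+1)(C_r\,n^{-1}\ln n)^{(n-r)/2}$, whose exponent is twice the original one.

## 1 Introduction

We consider the problem of deciding from samples how many continuous derivatives a function $f:[0,1]\to\mathbb R$ has. An integer $r\ge1$ is given, and we seek $\deg(f)=\max\{k\le r:f\in C^k\}$ from the values of $f$ at $n+1$ equally spaced points of an interval $[a,b]\subseteq[0,1]$. The answer matters, for instance, when a quadrature rule is to be chosen. Any finite sample can be interpolated by a polynomial, so no algorithm is correct for all $f$.

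Gao and Wasilkowski [4] studied the problem for $f$ drawn from a mixture of $k$-fold Wiener measures. Their algorithm compares forward differences of $f$ with explicit thresholds. Their main theorem bounds its probability of failure, whatever the weights of the mixture, by $B_n(1+o(1))$, where

$$
B_n=2\left(\frac{(n-r+2)(b-a)\,r(r+1)(2r+1)}{8n^2}\,\ln\frac{n}{b-a}\right)^{(n-r)/4} \tag{1}
$$

and the $o(1)$ term decays exponentially in $n$. The original proof is the only one known to us. Blanke and Vial [2, 3] later treated a much wider class of Gaussian processes, but with a different estimator and with error bounds that are at best of order $e^{-cn}$.

The difficulty lies in showing that a rough function is unlikely to have all its high order differences small. In [4] this is done through the smallest eigenvalue of the covariance matrix of a block of differences. That estimate needs a factorization of the matrix, the stability of the B-spline basis, and the spectra of tridiagonal matrices. It is followed by a comparison with the volume of a Euclidean ball and by a selection of independent blocks, which discards about half of the differences.

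None of these steps is needed if the samples are read from left to right. Each new difference contains one new value of $f$, with coefficient one. Given the past, that value is still normal, with an explicit variance. Each difference therefore has a small conditional probability of passing the test, and these probabilities multiply.

Successive conditioning is a standard device for small ball probabilities, and we claim no novelty for it. It was used by Monrad and Rootzén [6], building on Berman's notion of local nondeterminism [1]. For integrated processes see, e.g., Lyu, Wang and Wang [5, Lemma 2.1]. Our contribution is to apply it to the differences in the test of [4]. The division into two kinds of error and the union bound for the easier kind follow [4]. The proofs below use only basic properties of Brownian motion.

Our main result, Theorem 1, is that the probability of failure is at most $B_n$ for all $n\ge n_0(r)$, uniformly in $[a,b]$. In fact, it is smaller than $B_n$ by an exponential factor. Because no differences are discarded, a change of thresholds also doubles the exponent (Theorem 2). The theorem in [4] is accompanied by an informal comment that the $o(1)$ term is already small for $n$ near $r$. We do not claim this, and Remark 1 shows that it fails for some intervals.

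## 2 The problem and the probability measure

A *$k$-fold Wiener process* is a random function $f\in C^k[0,1]$ such that $W=f^{(k)}$ is a standard Brownian motion and $f^{(s)}(0)=0$ for $0\le s\le k$. Its law is denoted by $w_k$. The process is Gaussian with mean zero, and

$$
\operatorname{Var} f(x)=\int_0^x\frac{(x-t)^{2k}}{(k!)^2}\,dt=\frac{x^{2k+1}}{(2k+1)(k!)^2}. \tag{2}
$$

Brownian paths are almost surely not differentiable, so for $k\le r$ we have $\deg(f)=k$ with $w_k$-probability one. As in [4], the space $C[0,1]$ carries the measure

$$
\mathrm{Prob}=\sum_{k=0}^r\alpha_kw_k,
$$

where the weights $\vec\alpha=[\alpha_0,\dots,\alpha_r]$ are nonnegative, sum to one, and are unknown to the algorithm.

Throughout, $n>r\ge1$ and $0\le a<b\le1$. The data are $N_n(f)=[f(x_0),\dots,f(x_n)]$, where

$$
x_i=a+ih,\qquad h=\ell/n,\qquad \ell=b-a.
$$

## 3 The algorithm

We recall the test of [4]. With $\Delta f(x)=f(x+h)-f(x)$, put

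$$
X_{j,i}=\Delta^jf(x_i),\qquad X_j=\max_{0\le i\le n-j}|X_{j,i}|.
$$

Given positive thresholds $b_1,\dots,b_r$, the output $\psi=\psi(N_n(f))$ is the largest $j\in\{1,\dots,r\}$ with

$$
X_{j+1}\le b_jh^j .
$$

If there is no such $j$, the output is $0$. (A test at level $j=0$ would not affect the output, so no $b_0$ is needed.) The probability of failure is

$$
E(\psi;\vec\alpha)=\mathrm{Prob}\big(\psi(N_n(f))\ne\deg(f)\big).
$$

## 4 Estimating the probability of failure

If $\psi<k$, then the test at level $k$ has failed. If $\psi>k$, then the test at some level $j>k$ has been passed. Hence

$$
\sup_{\vec\alpha}E(\psi;\vec\alpha)\le\max_{1\le k\le r}w_k\big(X_{k+1}>b_kh^k\big)+\max_{0\le k<r}\ \sum_{j=k+1}^r w_k\big(X_{j+1}\le b_jh^j\big). \tag{3}
$$

### 4.1 The two kinds of error

Both propositions hold for every $n>r$ and all positive thresholds. The first is the corresponding estimate of [4], with the variance bounded directly rather than through B-splines.

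**Proposition 1** *For $1\le k\le r$,*

$$
w_k\big(X_{k+1}>b_kh^k\big)\le n\sqrt{\frac2\pi}\,\frac{\sqrt h}{b_k}\,e^{-b_k^2/(2h)} .
$$

**Proof:** Applying the fundamental theorem of calculus $k$ times gives

$$
X_{k+1,i}=\int_{[0,h]^k}(\Delta W)(x_i+t_1+\dots+t_k)\,dt_1\cdots dt_k .
$$

The integrand has variance $h$ at every point. By the Cauchy–Schwarz inequality, the zero-mean normal variable $X_{k+1,i}$ has variance at most $h^{2k+1}$. A standard normal variable $Z$ satisfies, for $z>0$,

$$
P(|Z|>z)\le\sqrt{\frac2\pi}\int_z^\infty\frac tz\,e^{-t^2/2}\,dt=\sqrt{\frac2\pi}\,\frac{e^{-z^2/2}}{z}.
$$

Take $z=b_k/\sqrt h$ and sum over the at most $n$ values of $i$. □

The second proposition replaces the main part of the argument in [4]. Let

$$
\gamma_k=k!\,\sqrt{2(2k+1)/\pi},
$$

which increases with $k$.

**Proposition 2** *For $0\le k<j\le r$,*

$$
w_k\big(X_{j+1}\le b_jh^j\big)\le\big(\gamma_k\,b_j\,h^{j-k-1/2}\big)^{n-j}.
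$$

**Proof:** Fix $i\in\{0,\dots,n-j-1\}$ and put $x=x_{i+j}$. Let $\mathcal F$ be the $\sigma$-field generated by $W(t)$, $t\le x$. Consider the Taylor remainder

$$
g(t)=f(x+t)-\sum_{s=0}^kf^{(s)}(x)\frac{t^s}{s!},\qquad 0\le t\le h .
$$

We have $g^{(s)}(0)=0$ for $s\le k$, and $g^{(k)}(t)=W(x+t)-W(x)$. Thus $g$ is a $k$-fold Wiener process on $[0,h]$, independent of $\mathcal F$. By (2), the density of the normal variable $g(h)$ is at most $\frac12\gamma_kh^{-k-1/2}$.

The difference $X_{j+1,i}$ equals $f(x+h)$ plus a linear combination of values of $f$ on $[0,x]$. Hence $X_{j+1,i}=g(h)+Y$ with $Y$ measurable with respect to $\mathcal F$. Given $\mathcal F$, the condition $|X_{j+1,i}|\le b_jh^j$ confines $g(h)$ to a fixed interval of length $2b_jh^j$. Therefore

$$
w_k\big(|X_{j+1,i}|\le b_jh^j\ \big|\ \mathcal F\big)\le\gamma_k\,b_j\,h^{j-k-1/2}.
$$

The earlier differences $X_{j+1,0},\dots,X_{j+1,i-1}$ involve only points of $[0,x]$, so they are $\mathcal F$-measurable. Imposing the $n-j$ conditions in the order $i=0,1,\dots$ thus multiplies the probability by at most $\gamma_kb_jh^{j-k-1/2}$ at each step. □

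### 4.2 Main result

It remains to insert the thresholds. Write

$$
\lambda=\ln\frac1h,\qquad c_k=\frac{k(k+1)(2k+1)}4,\qquad q=\frac{\ell h\lambda}2=\frac{(b-a)^2}{2n}\ln\frac n{b-a}.
$$

Since $h\le1/n$ and $t\ln(1/t)$ increases on $(0,1/e]$,

$$
2q\le h\lambda\le n^{-1}\ln n\qquad\text{for } n\ge3. \tag{4}
$$

The thresholds prescribed in [4, (13)] are, for $1\le k\le r$,

$$
b_k^2=L_k-d_1\ln L_k,\qquad L_k=\ln\big(h^{-d_1}d_2\big), \tag{5}
$$

where

$$
d_1=\frac{(n-k+2)h}2,\qquad d_2=\Big(\sqrt{2/\pi}\;\ell/c_k\Big)^{2h}.
$$

**Theorem 1** *There is an $n_0$, depending only on $r$, such that for all $n\ge n_0$ and all $[a,b]\subseteq[0,1]$, formula (5) defines positive thresholds, and with these thresholds*

$$
\sup_{\vec\alpha}E(\psi;\vec\alpha)\le r(r+1)(2r+1)\left(\frac{(b-a)^2}{2n}\ln\frac n{b-a}\right)^{(n-r)/4}\le B_n .
$$

**Proof:** We first bound the thresholds. Let $n\ge\max\{2c_r,\,r+14\}$. Then $h^{2h}\le d_2\le1$ and $8h\le d_1\le1$, so

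$$
\tfrac34d_1\lambda\le L_k\le d_1\lambda .
$$

In particular $h\le L_k\le\lambda$, whence $-\lambda\le\ln L_k\le\ln\lambda\le\lambda/2$. Now (5) gives $\frac14d_1\lambda\le b_k^2\le2d_1\lambda$, so the thresholds are positive. Since $hd_1\lambda\le(1+1/n)q$, we obtain

$$
\sqrt{L_k}\le2b_k,\qquad hL_k\le(1+1/n)\,q,\qquad hb_k^2\le3q. \tag{6}
$$

Consider the first term of (3). By (5),

$$
e^{-b_k^2/(2h)}=\sqrt{\frac\pi2}\,\frac{c_k}{\ell}\,(hL_k)^{(n-k+2)/4}.
$$

Insert this in Proposition 1 and use $nh=\ell$, then (6) and $q\le1$:

$$
w_k\big(X_{k+1}>b_kh^k\big)\le c_k\frac{\sqrt{L_k}}{b_k}(hL_k)^{(n-k)/4}\le2e^{1/4}c_r\,q^{(n-r)/4}\le3c_r\,q^{(n-r)/4}.
$$

For the second term of (3), note that by (4) we have $9\gamma_r^4q\le1$ once $n$ exceeds a bound depending only on $r$. For $j>k$, (6) then gives

$$
\gamma_kb_jh^{j-k-1/2}\le\gamma_r\sqrt{3q}\le q^{1/4}.
$$

By Proposition 2, the second term is at most $r\,q^{(n-r)/4}\le c_r\,q^{(n-r)/4}$. The two terms total at most $4c_r\,q^{(n-r)/4}$, which is the first inequality of the theorem.

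Finally, $c_r/\ell\ge3/2$. Hence for $n\ge6r$, definition (1) gives

$$
B_n=2\left(\frac{n-r+2}n\cdot\frac{c_r}\ell\cdot q\right)^{(n-r)/4}\ge2\left(\frac54\right)^{(n-r)/4}q^{(n-r)/4}.
$$

The second inequality follows as soon as $(5/4)^{(n-r)/4}\ge2c_r$. □

This proves the bound of [4, Theorem 1] with an $o(1)$ term that vanishes for $n\ge n_0$, and so in particular decays exponentially. By (4), the first inequality also gives the rate $O\big((n^{-1}\ln n)^{(n-r)/4}\big)$ announced in [4].

The two propositions yield more when the thresholds are slightly larger.

**Theorem 2** *Let $b_k^2=(b-a)\ln(1/h)$ for $1\le k\le r$. Then for every $n>r$,*

$$
\sup_{\vec\alpha}E(\psi;\vec\alpha)\le(r+1)\big(\gamma_r^2\,h\ln(1/h)\big)^{(n-r)/2}.
$$

**Proof:** Put $u=\gamma_r^2h\lambda$. We may assume $u\le1$, since otherwise the bound exceeds one. From $\lambda\ge\ln2$ and $\gamma_r^2\ge6/\pi$ we get $\lambda\ge2/\pi$ and $h\le u$. As $b_k^2/h=n\lambda$, Proposition 1 bounds the first term of (3) by

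$$
\sqrt n\,h^{n/2}\le h^{(n-1)/2}\le u^{(n-r)/2}.
$$

For $j>k$ we have $\gamma_kb_jh^{j-k-1/2}\le\sqrt u$, so Proposition 2 bounds the second term by $r\,u^{(n-r)/2}$. □

We close with a remark on small $n$, which is not used above.

**Remark 1** With the thresholds (5), the factor $1+o(1)$ need not be close to one when $n$ is close to $r$. Take $n=r+3$. Then

$$
L_r=\frac h2\ln\frac{\ell_*}\ell,\qquad\text{where }\ \ell_*=\frac{4n^5}{\pi^2c_r^4}=O(r^{-7}).
$$

Let $r$ be such that $\ell_*<1$. For $\ell<\ell_*$ we have $L_k\ge L_r>0$ and $0<d_1\le1$, so all thresholds are defined and positive. As $\ell\uparrow\ell_*$, we have $L_r\to0$ and hence $b_r\to\infty$. Since $X_{r+1}\le2^{r+1}\|f\|_\infty$, the output is eventually $r$ for each continuous $f$. Thus $w_0(\psi\neq0)\to1$, and so $\sup_{\vec\alpha}E(\psi;\vec\alpha)\to1$. Meanwhile

$$
B_n\to2\left(\frac{5c_r\ell_*}{2n^2}\ln\frac n{\ell_*}\right)^{3/4},
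$$

which is about $0.15$ for $r=4$ and tends to zero as $r\to\infty$. Some lower bound on $n$ is therefore necessary in Theorem 1. For small $n$, explicit estimates are provided by Propositions 1 and 2 and by Theorem 2.
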